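\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[left=1.2in,right=1.2in,top=1in,bottom=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ul}{\underline{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{A critical noise level for adaptive operator learning\\ in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

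\begin{document}
\maketitle

\begin{abstract}
Adaptive operator learning alternates between two steps. A DeepONet surrogate of the parameter-to-state map defines an approximate posterior, and samples from this posterior are used to retrain the surrogate. We ask what the loop converges to when training is exact and the number $p$ of trunk functions is fixed. For linear Gaussian problems with arbitrary sensors and data, we show that the only possible limit is the optimal \emph{offline} surrogate, and we compute a critical noise level. Above it, the loop started from a large prior sample converges to this surrogate with high probability. Below it, the loop almost surely does not converge. When the whole state is observed and the sampling centers settle, we determine the long-run behavior exactly. The training covariance converges to a water-filling profile, and below the critical level the average local model error exceeds the offline error, by a factor that can approach $p+1$. For nonlinear maps on function spaces, every nondegenerate limit of self-consistent posteriors of the state is equivalent to its prior law, however small the noise. Finally, we find the sharp weight that a sensor term in the training loss needs in order to restore convergence in the linear case.
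\end{abstract}

\noindent\textbf{Key words.} Operator learning, DeepONet, Bayesian inverse problems, adaptive surrogates, water-filling.

\section{Introduction}

Bayesian inverse problems governed by partial differential equations require many evaluations of an expensive forward model \cite{stuart}, which is therefore often replaced by a surrogate. Since the posterior occupies a small part of the parameter space, it is natural to train the surrogate there. This idea has been developed for polynomial expansions \cite{limarzouk}, reduced bases \cite{cmw15,cmw16} and Gaussian processes \cite{ces,sale}, and it is supported by error bounds in posterior-weighted norms \cite{helin}. The posterior is unknown, however, so the training points are usually drawn from the posterior induced by the current surrogate.

Gao, Yan and Zhou \cite{gyz} built a \emph{mutual learning} framework on this principle. A DeepONet \cite{lu} is first trained offline on prior samples. In each online cycle, candidates are drawn from a Gaussian approximation of the surrogate posterior centered at an \emph{anchor point}. Some of them are added to the training set, and the network is retrained. Two features of the framework matter here. The network learns the \emph{parameter-to-state} map, so that it can be reused with other sensors, and the number $p$ of its trunk functions never changes. A recent variant with Fourier neural operators discards the old samples \cite{wang}. The theorem proved in \cite{gyz} is a perturbation bound for one fixed linear surrogate and does not concern the loop. Convergence results for other adaptive schemes, such as \cite{conrad}, use approximations that become exact as points are added. The theory of low-rank posterior approximation \cite{spantini,lie} treats a reduced space that is chosen once.

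This leaves a basic question. \emph{Is there a DeepONet that is reproduced by training on its own posterior, and does mutual learning find it?} The two features above work against each other. The trunk functions follow the directions in which the training states vary most. Once the surrogate represents an observed direction, its posterior has almost no variance in that direction, and retraining tends to discard it. When the direction has been discarded, the surrogate posterior reverts to the prior there, and the variance returns. The mechanism resembles bursting in adaptive control \cite{anderson}, where good regulation removes the excitation needed for identification.

A model that is reproduced by training on the distribution it induces is called performatively stable by Perdomo et al.\ \cite{perdomo}. They prove that retraining converges for smooth strongly convex losses under weak feedback, and that it can fail otherwise. Farina and Perdomo \cite{farina} show that no-regret learners reach stable mixtures of models, and accumulating data is known to stabilize some self-training loops \cite{gerstgrasser}. These results do not answer our question. The rank constraint is not convex, and the loop turns out to have linear regret although it accumulates all data. To our knowledge, neither its equilibria nor its long-run behavior have been determined before. We prove the following.
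\begin{itemize}
\item In the linear case, no affine surrogate of rank $p$ has a smaller state error on its own posterior than the optimal offline surrogate has on the prior. The offline surrogate is the only possible equilibrium, and it is one exactly when the noise level $\sigma$ is at least an explicit number $\sigma_c$ (Theorem \ref{thm:rigid}). The same number separates convergence from nonconvergence of the loop with finite batches (Theorem \ref{thm:dich}).
\item For a fully observed state and convergent anchors, we compute the almost sure limit of the training covariance and of the average local model error, for every initial training set and batch size (Theorem \ref{thm:water}). For general sensors and any selection rule, including the greedy rule of \cite{gyz}, we bound the misfit of the samples from below independently of $\sigma$ (Theorem \ref{thm:floor}).
\item A sensor term in the loss restores convergence at small noise if its weight exceeds an explicit multiple of $\sigma^{-2}$, and no smaller multiple suffices (Theorem \ref{thm:weight}).
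\item For arbitrary nonlinear maps into a Hilbert space, equilibrium posteriors cannot concentrate on the data unless their limit is degenerate (Theorem \ref{thm:nonlinear}).
\end{itemize}
These results concern an idealized loop in which the training problem is solved exactly, the trunk functions are unrestricted, and refinement is never stopped. They isolate the effect of the trunk dimension. They do not contradict the experiments of \cite{gyz}, where a few cycles also correct an imperfectly trained network.

Section \ref{sec:background} fixes the setting. Sections \ref{sec:linear} and \ref{sec:nonlinear} treat the linear and nonlinear cases. Section \ref{sec:examples} evaluates the formulas in three examples, and Section \ref{sec:conclusion} concludes. The theorems are proved in Appendix \ref{app}.

\section{Background}\label{sec:background}

\subsection{Bayesian inverse problems}

Let $\nu_0$ be a prior on a parameter space $\mathcal M$, and let $\U$ be a real separable Hilbert space of dimension greater than $p$. Let $\F:\mathcal M\to\U$ be a measurable parameter-to-state map with $\int\|\F\|^2\,d\nu_0<\infty$. The data are
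\[
y=\G(m)+\eta,\qquad \G=\Ob\circ\F,\qquad \eta\sim\Nor(0,\sigma^2I),
\]
where $\Ob:\U\to\R^{N_y}$ is bounded and linear and $\sigma>0$. Correlations in the noise can be absorbed into $\Ob$. A surrogate $\widehat\F$ induces the posterior
\begin{equation}\label{post}
\widehat\nu(dm)\propto\exp\Big(-\frac{|y-\Ob\widehat\F(m)|^2}{2\sigma^2}\Big)\nu_0(dm),
\end{equation}
and the true posterior $\nu$ corresponds to $\widehat\F=\F$.

\subsection{DeepONet surrogates and their equilibria}

A DeepONet with $p$ trunk functions, and its loss under a training law $\rho$, have the form
\begin{equation}\label{onet}
\widehat\F(m)=\phi_0+\sum_{i=1}^p\beta_i(m)\phi_i,\qquad
\Loss(\widehat\F;\rho)=\int\|\F(m)-\widehat\F(m)\|^2\rho(dm).
\end{equation}
We allow arbitrary $\phi_i\in\U$ and measurable $\beta_i$. The bias $\phi_0$ is included as in \cite{lmk}; it is omitted in \cite{gyz}.

Let $S\succeq0$ be a trace class operator. A \emph{leading projector} of $S$ is an orthogonal projector $\Pi$ of rank $p$ that maximizes $\tr(S\Pi)$. By Ky Fan's principle \cite{fan}, this holds exactly when $\Pi$ commutes with $S$ and no eigenvalue of $S$ on $\ker\Pi$ exceeds an eigenvalue on $\ran\Pi$. In that case
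\begin{equation}\label{fan}
\tr(SX)\le\tr(S\Pi)\qquad\text{whenever }0\preceq X\preceq I,\ \tr X=p.
\end{equation}
The link between \eqref{onet} and principal component analysis is well known \cite{lmk}.

\begin{lemma}\label{lem:pca}
Suppose $\F(m)$ has mean $\bar u$ and covariance $S$ under $\rho$. Up to $\rho$-null sets, the minimizers of $\Loss(\cdot\,;\rho)$ are
\begin{equation}\label{form}
\widehat\F=c+\Pi\F,\qquad \Pi\text{ a leading projector of }S,\qquad c=(I-\Pi)\bar u.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi$ project onto a $p$-dimensional space containing $\phi_1,\dots,\phi_p$. Then
\[
\Loss(\widehat\F;\rho)=\tr((I-\Pi)S)+\|(I-\Pi)(\bar u-\phi_0)\|^2+\int\|\Pi(\F-\widehat\F)\|^2d\rho .
\]
This is minimal exactly when $\Pi$ is leading and the last two terms vanish.
\end{proof}

\begin{definition}
A surrogate $\widehat\F$ is an \emph{equilibrium} if it minimizes $\Loss(\cdot\,;\widehat\nu)$, where $\widehat\nu$ is the posterior \eqref{post} induced by $\widehat\F$. Surrogates that agree $\nu_0$-almost everywhere are identified.
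\end{definition}

Since $\widehat\nu$ is equivalent to $\nu_0$, every equilibrium has the form \eqref{form} with $\rho=\widehat\nu$.

\section{Mutual learning in the linear case}\label{sec:linear}

\subsection{The refinement loop}

As in the analysis of \cite{gyz}, we first consider a discretized linear problem and affine branch functions $\beta_i$. The minimizers that occur below take values in the range of $\F$, so we replace $\U$ by this range and identify it with Euclidean $\R^N$. The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
The prior is $\Nor(0,C_{pr})$ on $\R^{N_m}$ with $C_{pr}\succ0$. The map $\F:\R^{N_m}\to\R^N$ is linear and onto, with $N>p$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$ of the state covariance $\Lambda=\F C_{pr}\F^T$ satisfy $\lambda_p>\lambda_{p+1}$.
\end{assumption}

Let $e_k$ be corresponding orthonormal eigenvectors, and let $\Pi_*$ project onto the first $p$ of them. The \emph{offline surrogate} $\F_*=\Pi_*\F$ minimizes the loss under the prior, and the minimum is
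\[
\tau_p=\sum_{k>p}\lambda_k .
\]
Under the posterior induced by $c+\Pi\F$, the true state $u=\F m$ is Gaussian with covariance and mean
\begin{equation}\label{Sigma}
\Sigma(\Pi)=\big(\Lambda^{-1}+\sigma^{-2}\Pi\Ob^T\Ob\Pi\big)^{-1},\qquad
a(\Pi,c)=\sigma^{-2}\Sigma(\Pi)\Pi\Ob^T(y-\Ob c).
\end{equation}

\begin{algorithm}[t]
\caption{Mutual learning with exact training}\label{alg}
\begin{algorithmic}[1]
\State Start from a set $\D_0$ of $n_0$ parameters whose affine hull is $\R^{N_m}$.
\For{$t=0,1,2,\dots$}
\State Let $\bar u_t$ and $S_t$ be the empirical mean and covariance of $\F m$ over $m\in\D_t$.
\State Take a leading projector $\Pi_t$ of $S_t$, and set $\F_t=(I-\Pi_t)\bar u_t+\Pi_t\F$.
\State Compute the posterior $\Nor(\widehat r_t,C_t)$ induced by $\F_t$, and choose an anchor $r_t$.
\State Draw $K$ independent candidates from $\Nor(r_t,C_t)$.
\State Select $Q\le K$ of them and add them to $\D_t$ to form $\D_{t+1}$.
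\EndFor
\end{algorithmic}
\end{algorithm}

The loop is stated in Algorithm \ref{alg}. An affine map is determined by its values on $\D_0$, so line 4 describes all affine minimizers of the empirical loss. Ties, anchors and selections may be decided by any measurable rules that use only the information available at that step. If $K=Q$, the candidates are kept in the order drawn. We speak of \emph{posterior sampling} when $K=Q$ and $r_t=\widehat r_t$. We write
\[
n_t=n_0+tQ,\qquad q=\min(p,N_y),\qquad Z_t=\frac1t\sum_{s<t}\Sigma(\Pi_s).
\]
Two lemmas will be used repeatedly.

\begin{lemma}\label{lem:sigma}
For every orthogonal projector $\Pi$ of rank $p$, the matrix $\Sigma=\Sigma(\Pi)$ satisfies $\Sigma\preceq\Lambda$ and $\tr(I-\Lambda^{-1}\Sigma)\le q$. Moreover, every $v\in\R^N$ can be written as $v=w+z$ with $w\in\ran\Pi$ and $z^T\Lambda z\le v^T\Sigma v$.
\end{lemma}
\begin{proof}
The matrix $\Sigma^{-1}-\Lambda^{-1}$ is positive semidefinite, has rank at most $q$, and maps into $\ran\Pi$. Hence $I-\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ has rank at most $q$ and eigenvalues in $[0,1]$. For the last claim take $z=\Lambda^{-1}\Sigma v$. Then $w=(\Sigma^{-1}-\Lambda^{-1})\Sigma v\in\ran\Pi$ and $z^T\Lambda z=v^T\Sigma\Lambda^{-1}\Sigma v\le v^T\Sigma v$.
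\end{proof}

\begin{lemma}\label{lem:avg}
Let $u_{s,j}$ be the state of the $j$th point added in cycle $s$. Let $a_{s,j}$ and $\Sigma_{s,j}$ be its mean and covariance conditional on everything before the candidates of that cycle are drawn. Then
\begin{equation}\label{select}
\frac{\Sigma(\Pi_s)}{2K^2}\preceq\Sigma_{s,j},\qquad
\Sigma_{s,j}+(a_{s,j}-\F r_s)(a_{s,j}-\F r_s)^T\preceq K\Lambda .
\end{equation}
Almost surely on the event that $(\F r_s)$ is bounded,
\begin{equation}\label{avg}
\bar u_t=\frac1{tQ}\sum_{s<t,\,j}a_{s,j}+o(1),\qquad
S_t=\frac1{tQ}\sum_{s<t,\,j}\Sigma_{s,j}+V_t+o(1),
\end{equation}
where $V_t$ is the empirical covariance of the $a_{s,j}$ with $s<t$. In particular, if $K=Q$, then almost surely on the event that $\F r_t$ converges, $\bar u_t-\F r_t\to0$ and $S_t-Z_t\to0$.
\end{lemma}
\begin{proof}
The selected point is one of $K$ candidates, so the conditional law of $u_{s,j}$ is at most $K$ times $\Nor(\F r_s,\Sigma(\Pi_s))$. This gives the second inequality in \eqref{select} and a uniform bound on the conditional fourth moments of $\xi_{s,j}=u_{s,j}-a_{s,j}$. It also bounds the density of $v^Tu_{s,j}$, $v\neq0$, by $M=K(2\pi v^T\Sigma(\Pi_s)v)^{-1/2}$. A density bounded by $M$ has variance at least $1/(12M^2)$, which gives the first inequality.

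For fixed $j$ and an integer $R$, the sequences $\xi_{s,j}$, $\xi_{s,j}\xi_{s,j}^T-\Sigma_{s,j}$ and $\xi_{s,j}a_{s,j}^T\mathbf 1\{|\F r_s|\le R\}$ are martingale differences with bounded variances. Their averages tend to zero almost surely, and so does the contribution of $\D_0$. This proves \eqref{avg}. If $K=Q$, then $a_{s,j}=\F r_s$ and $\Sigma_{s,j}=\Sigma(\Pi_s)$.
\end{proof}

\subsection{Equilibria and the critical noise level}

Define $\sigma_c\ge0$ by
\begin{equation}\label{sigmac}
\sigma_c^2=\Big\|\sum_{k=1}^p\frac{\lambda_k\lambda_{p+1}}{\lambda_k-\lambda_{p+1}}\,(\Ob e_k)(\Ob e_k)^T\Big\|_2 .
\end{equation}
This number does not depend on $y$. The next two theorems hold for all sensors and all data, including data generated far from the bulk of the prior.

\begin{theorem}\label{thm:rigid}
\begin{enumerate}
\item[(i)] Every affine surrogate $\widehat\F$ of rank at most $p$ satisfies $\Loss(\widehat\F;\widehat\nu)\ge\tau_p$ on its own posterior $\widehat\nu$. Equality holds for $\F_*$.
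\item[(ii)] If $\sigma\ge\sigma_c$, then $\F_*$ is the unique equilibrium. If $\sigma<\sigma_c$, there is no equilibrium.
\end{enumerate}
\end{theorem}

Part (i) uses the fact that reweighting by a likelihood leaves conditional laws on its fibers unchanged. This fact also underlies the product form of reduced posteriors in \cite{cmw16} and the analysis of retrained priors in \cite{siahkoohi}. Part (ii) rests on a commutation argument.

\begin{theorem}\label{thm:dich}
Run Algorithm \ref{alg} with posterior sampling and any fixed $Q\ge1$.
\begin{enumerate}
\item[(i)] For every $\D_0$, almost surely $\F_t$ either converges to $\F_*$ or does not converge. If $\sigma<\sigma_c$, it almost surely does not converge.
\item[(ii)] If $\sigma>\sigma_c$ and $\D_0$ consists of independent prior samples, then $\mathbb P(\F_t\to\F_*)\to1$ as $n_0\to\infty$.
\end{enumerate}
\end{theorem}

Thus, when the loop converges, it produces the surrogate that more prior samples would have produced.

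\begin{remark}
Suppose that old samples are discarded and each new surrogate is trained on the whole previous posterior. For $\sigma>\sigma_c$, Eq.~\eqref{linearized} shows that the linearization of this iteration at $\F_*$ has spectral radius $\sigma_c^2/(\sigma^2-\sigma_c^2)$. The threshold for linear stability is then $\sqrt2\,\sigma_c$. Keeping the old samples gains a factor $\sqrt2$ in the noise level.
\end{remark}

\subsection{Long-run behavior below the critical level}

We next describe what happens when the surrogates do not converge. Suppose first that the whole state is observed, that is, $\Ob^T\Ob=I$. Then
\[
E_t=\Loss\big(\F_t;\Nor(r_t,C_t)\big)=\int|\G-\Ob\F_t|^2\,d\Nor(r_t,C_t)
\]
is the square of the local model error of \cite{gyz}. The true posterior variance of the $k$th mode is $\ul_k=\lambda_k\sigma^2/(\lambda_k+\sigma^2)$, and $\sigma\ge\sigma_c$ is equivalent to $\ul_p\ge\lambda_{p+1}$. For a level $L>0$ put
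\begin{equation}\label{water}
s_k=\min\{\lambda_k,\max\{\ul_k,L\}\},\qquad x_k=\frac{\lambda_k-s_k}{\lambda_k-\ul_k}\in[0,1].
\end{equation}
Each $x_k$ decreases continuously from $1$ to $0$ as $L$ grows. We can therefore choose $L$ such that $\sum_kx_k=p$, and this determines the $x_k$ and $s_k$ uniquely.

\begin{theorem}\label{thm:water}
Let $\Ob^T\Ob=I$ and $K=Q$, and suppose that $\F r_t$ converges almost surely. Then, for every $\D_0$, $Q$ and $\sigma$, almost surely
\[
S_t\to S_*=\sum_ks_ke_ke_k^T,\qquad Z_t\to S_*,\qquad
\frac1T\sum_{t<T}E_t\to E_*=\sum_k(1-x_k)\lambda_k .
\]
If $\sigma\ge\sigma_c$, then $E_*=\tau_p$. If $\sigma<\sigma_c$, then $\Pi_t$ does not converge, and
\begin{equation}\label{sandwich}
\lim_{t\to\infty}\tr((I-\Pi_t)S_t)\;<\;\tau_p\;<\;E_*\;<\;\tau_p+p\lambda_{p+1}\;\le\;(p+1)\tau_p .
\end{equation}
\end{theorem}

The first term in \eqref{sandwich} is the limiting training loss. So the training loss falls below the offline error while the error on fresh samples rises above it. Section \ref{ex1} shows that the factor $p+1$ is sharp. As $\sigma\to0$, the profile becomes $s_k=\min(\lambda_k,L)$. This is the shape of reverse water-filling in rate--distortion theory \cite{cover}, but the level is fixed by the different condition $\sum_k(1-L/\lambda_k)_+=p$.

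The anchors converge in two natural situations. One is posterior sampling with $y=0$, where $\F r_t=0$ by \eqref{Sigma}. The other allows any $y$: move the anchor only when the true misfit $|y-\G(r)|$ drops by a fixed factor. Then the anchor is eventually constant, or the misfit tends to zero and $\F r_t\to\Ob^Ty$.

For general sensors, moving anchors and greedy selection we have no exact formula, but a water level persists.

\begin{theorem}\label{thm:floor}
Let $N\ge p+q$ and $\ell=\lambda_{p+q}/(q+1)$. Run Algorithm \ref{alg} with any selection rule, and suppose that $\F r_t$ eventually stays in a ball of radius $R$ for the norm $|\Lambda^{-1/2}\cdot|$. Put $c_0=9(1+R^2)$ if $K=Q$, and $c_0=72K^4(K+R^2)$ otherwise. Then almost surely, for all large $t$,
\[
S_t\succeq\frac1{c_0}\big(\Lambda^{-1}+\ell^{-1}I\big)^{-1},\qquad
\frac1{n_t}\sum_{m\in\D_t}|y-\G(m)|^2\ge\frac{\ell}{2c_0}\sum_{k\le p}|\Ob e_k|^2 .
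\]
\end{theorem}

These bounds do not involve $\sigma$. The last sum runs over the modes that the offline surrogate represents exactly.

\begin{remark}
In \cite{gyz} the covariance is computed by unscented Kalman inversion. For a surrogate with linear part $\widehat\G=\Ob\Pi\F$, its steady state is the positive definite solution of $C^{-1}=\sigma^{-2}\widehat\G^T\widehat\G+(\alpha^2C+\Sigma_\omega)^{-1}$, which is unique for $0<\alpha<1$ and $\Sigma_\omega\succ0$ \cite{hss}. Take $\Sigma_\omega=(1-\alpha^2)C_{pr}$; another multiple of $C_{pr}$ amounts to rescaling the prior. In coordinates with $C_{pr}=I$, the solution is $C=g(\sigma^{-2}\widehat\G^T\widehat\G)$, where $g(h)>0$ solves $1/g=h+1/(\alpha^2g+1-\alpha^2)$. Here $g(0)=1$, $g\le1$ and $1/g\ge1+h$. The state covariance is therefore $(\Lambda^{-1}+\Pi\Ob^TW\Ob\Pi)^{-1}$ for some $W\succeq\sigma^{-2}I$. The proofs of Lemma \ref{lem:sigma} and Theorem \ref{thm:floor} apply to it without change. So does the proof that $\Pi$ can be leading for this covariance only if $\Pi=\Pi_*$ and $\sigma\ge\sigma_c$.
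\end{remark}

\subsection{A sensor-weighted loss}

The instability arises because the loss is indifferent to the position of the sensors. In the spirit of goal-oriented model reduction \cite{buithanh}, replace the squared norm in \eqref{onet} by
\[
\|u\|^2+\omega|\Ob u|^2,\qquad\omega>0 .
\]
This defines another Hilbert norm, so the results above apply once the eigenpairs are computed in it. Denote the resulting offline surrogate and critical level by $\F_*^\omega$ and $\sigma_c(\omega)$. When $\Ob$ is onto, let $\lambda_1^c\ge\lambda_2^c\ge\cdots$ be the eigenvalues of
\[
\Lambda^c=\Lambda-\Lambda\Ob^T(\Ob\Lambda\Ob^T)^{-1}\Ob\Lambda,
\]
the covariance of the state given noise-free observations. Put $\lambda_0^c=\infty$.

\begin{theorem}\label{thm:weight}
Suppose that $\Ob$ is onto, $j=p-N_y\ge0$, and $\lambda_j^c>\lambda_{j+1}^c$. Then the gap condition of Assumption \ref{ass} holds in the weighted norm for large $\omega$, and
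\[
\lim_{\omega\to\infty}\omega\,\sigma_c(\omega)^2=\lambda^c_{j+1}.
\]
In particular, take $\omega=\vartheta/\sigma^2$ with $\vartheta>0$ fixed. For all small $\sigma$, posterior sampling almost surely does not converge if $\vartheta<\lambda_{j+1}^c$, and it converges to $\F_*^\omega$ in the sense of Theorem \ref{thm:dich}(ii) if $\vartheta>\lambda_{j+1}^c$. The posterior $\widehat\nu$ induced by $\F_*^\omega$ satisfies $\E_y D_{KL}(\nu\|\widehat\nu)=O(\sigma^2)$, where $y$ is generated by the true model with $m\sim\nu_0$.
\end{theorem}

The limit is again an offline surrogate, so the gain in accuracy is due to the weight alone.

\section{Equilibria in the nonlinear case}\label{sec:nonlinear}

We return to the setting of Section \ref{sec:background}, where $\F$ is arbitrary and the spaces may be infinite-dimensional. Let $\mu_0$ be the law of $\F(m)$ under the prior. Call a law $\mu$ on $\U$ with finite second moment \emph{nondegenerate} if, for each leading projector $\Pi$ of its covariance, no nonconstant polynomial of degree at most two in $\Pi u$ is $\mu$-almost surely constant. This holds whenever the $p$ leading principal components have a joint density. In the linear Gaussian case with $\Ob$ onto, it holds for the noise-free posterior as soon as $N\ge p+N_y$.

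\begin{theorem}\label{thm:nonlinear}
For each $n$, let $c_n+\Pi_n\F$ be an equilibrium, written as in \eqref{form}, for some sensors $\Ob_n$, data $y_n$ and noise level $\sigma_n$. Let $\mu_n$ be the law of $\F(m)$ under its posterior. If $\mu_n$ converges in the quadratic Wasserstein distance to a nondegenerate law $\mu$, then
\[
\|\Ob_n\Pi_n\|=O(\sigma_n),\qquad\text{and $\mu$ is equivalent to $\mu_0$.}
\]
\end{theorem}

Fix $\Ob$ and $y$ with $\mu_0(\Ob u=y)=0$, and let $\sigma_n\to0$. The theorem says that along such a sequence the trunk functions vanish at the sensors in the limit, and that $\mu$ gives mass zero to the states that fit the data. In particular, equilibria cannot converge to a nondegenerate noise-free posterior. The cause is the training criterion, since the architecture is large enough: if $p\ge N_y$, the surrogate $\Ob^\dagger\Ob\F$, with $\Ob^\dagger$ the pseudoinverse, has the form \eqref{onet} and gives the exact posterior. Some nondegeneracy is needed, because $\F$ is itself an equilibrium when its range lies in an affine space of dimension $p$.

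\section{Examples}\label{sec:examples}

All values in this section are obtained from the formulas above.

\subsection{Example 1: One unresolved mode}\label{ex1}

Let $\Ob=I$, $N=p+1$, $\lambda_1=\dots=\lambda_p=\lambda>1$ and $\lambda_{p+1}=1$. Then $\tau_p=1$ and $\sigma_c^2=\lambda/(\lambda-1)$. As $\sigma\to0$, Eq.~\eqref{water} gives
\[
L\to\frac{\lambda}{\lambda+p},\qquad E_*\to\frac{(p+1)\lambda}{\lambda+p}.
\]
Letting $\lambda\to\infty$ shows that the factor $p+1$ in \eqref{sandwich} is sharp. It also shows that an arbitrarily large spectral gap does not protect the loop when $\sigma<1$.

\subsection{Example 2: Algebraic decay}

Let $\Ob=I$ and $\lambda_k=k^{-d}$ with $d>1$. We let $\sigma\to0$, then $N\to\infty$, then $p\to\infty$. Writing $L=n^{-d}$, the constraint $\sum_kx_k=p$ gives $n\sim p(d+1)/d$, and $E_*=\sum_k\min(\lambda_k,L)\sim d\,n^{1-d}/(d-1)$. Hence
\[
\frac{E_*}{\tau_p}\to d\Big(\frac d{d+1}\Big)^{d-1},\qquad \frac{\sigma_c^2}{\tau_p}\to\frac{d-1}d .
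\]
For $d=4$, refinement multiplies the squared error by $2.048$. The second limit shows that the equilibrium has already disappeared when the offline error reaches the noise variance, which is where one would begin to want refinement.

\subsection{Example 3: A single sensor}

Let $N_y=1$, $|\Ob e_k|=1$ for all $k$, and $\lambda_k=\varrho^k$ with $0<\varrho<1$. Then $\sigma_c^2\ge p\lambda_{p+1}$, while the mean square error of $\F_*$ at the sensor is at most $\lambda_{p+1}/(1-\varrho)$. For large $p$, the loop therefore fails to converge even at noise levels for which the offline error is negligible.

Now let $y=0$, $K=Q$ and $\sigma^2\le\lambda_{p+1}$, and fix the anchor at the true posterior mean $r_t=0$. Samples from the posterior of $\F_*$ have mean square misfit at most $\lambda_{p+1}+\lambda_{p+1}/(1-\varrho)$. By Theorem \ref{thm:floor}, the samples of the adaptive loop eventually have mean square misfit at least $p\lambda_{p+1}/36$. A loss of order $p$ thus occurs with one sensor as well.

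\section{Conclusion}\label{sec:conclusion}

We have studied the repeated exact training of a DeepONet of fixed trunk dimension on its own posterior. In the linear case, posterior sampling can converge only to the offline surrogate, and it does not converge below the noise level \eqref{sigmac}. With full observations and convergent anchors, the time averages obey a water-filling law. A related obstruction holds for nonlinear maps. In the linear case, a sensor term with weight of order $\sigma^{-2}$ removes the instability.

Several questions remain open. We have not determined the exact long-run law for general sensors or for anchors that keep moving, nor whether the loop converges at $\sigma=\sigma_c$. For nonlinear maps, we have studied equilibria but not the dynamics. The effect of incomplete training is also outside our analysis.

\appendix
\section{Proofs of the theorems}\label{app}

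In the linear proofs we use the basis $(e_k)$. Let $\Lambda_1,\Lambda_2$ be the blocks of $\Lambda$ on $\ran\Pi_*$ and $\ker\Pi_*$, and let $\Ob_1$ consist of the first $p$ columns of $\Ob$. Put
\[
H=\sigma^{-2}\Ob_1^T\Ob_1,\qquad D_k=\lambda_k^{-1}I-\Lambda_1^{-1}\succ0\quad(k>p).
\]
Then $\sigma_c^2=\|\Ob_1D_{p+1}^{-1}\Ob_1^T\|_2$, so that
\begin{equation}\label{crit}
\big\|D_{p+1}^{-1/2}HD_{p+1}^{-1/2}\big\|_2=\sigma_c^2/\sigma^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
(i) Write $\widehat\F(m)=c+Am$ with $A$ of rank at most $p$. The density $d\widehat\nu/d\nu_0$ is a positive function of $Am$. Hence the conditional law of $m$ given $Am$ is the same under $\widehat\nu$ and $\nu_0$. Under this law, $\F m$ has a constant covariance $\Lambda'\succeq0$, and $\Lambda-\Lambda'$ has rank at most $p$. Weyl's inequality gives $\lambda_k(\Lambda')\ge\lambda_{k+p}$ for $k\le N-p$. Since $\widehat\F(m)$ is a function of $Am$, we obtain $\Loss(\widehat\F;\widehat\nu)\ge\tr\Lambda'\ge\tau_p$. For $\F_*$, the error $(I-\Pi_*)\F m$ is independent of $\Pi_*\F m$ under the prior. It therefore keeps its prior law under $\widehat\nu$, and equality holds.

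(ii) By Lemma \ref{lem:pca} and \eqref{Sigma}, the equilibria are the maps $c+\Pi\F$ such that
\begin{equation}\label{eq}
\Pi\text{ is a leading projector of }\Sigma(\Pi),\qquad c=(I-\Pi)a(\Pi,c).
\end{equation}
Such a $\Pi$ commutes with $\Sigma(\Pi)^{-1}$. It also commutes with $\Pi\Ob^T\Ob\Pi$, and hence with $\Lambda$. It follows that $\Sigma(\Pi)=\Lambda$ on $\ker\Pi$, while $\Sigma(\Pi)\preceq\Lambda$ on $\ran\Pi$. Thus
\[
\lambda_{\min}(\Lambda|_{\ran\Pi})\ge\lambda_{\min}(\Sigma(\Pi)|_{\ran\Pi})\ge\lambda_{\max}(\Sigma(\Pi)|_{\ker\Pi})=\lambda_{\max}(\Lambda|_{\ker\Pi}).
\]
So $\Pi$ is leading for $\Lambda$, and $\Pi=\Pi_*$. Since $a(\Pi_*,c)\in\ran\Pi_*$ for every $c$, the second condition in \eqref{eq} reduces to $c=0$.

Finally, $\Sigma(\Pi_*)$ is block diagonal with blocks $(\Lambda_1^{-1}+H)^{-1}$ and $\Lambda_2$. Hence $\Pi_*$ is leading for it exactly when $H\preceq D_{p+1}$. By \eqref{crit}, this means $\sigma\ge\sigma_c$.
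\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
(i) Suppose that $\F_t$ converges. Since $\F$ is onto, $\Pi_t\to\Pi$ and $(I-\Pi_t)\bar u_t\to c$ for some $\Pi$ and $c$. Then $\F r_t\to a(\Pi,c)$. Outside a null set, Lemma \ref{lem:avg} gives $\bar u_t\to a(\Pi,c)$ and $S_t\to\Sigma(\Pi)$. Being a leading projector is a closed condition, so \eqref{eq} holds. Theorem \ref{thm:rigid}(ii) gives the claim.

(ii) We use the ODE method of stochastic approximation \cite{benaim} and include the estimates. Let $\chi_t=(\bar u_t,S_t+\bar u_t\bar u_t^T)$ be the pair of empirical moments. Let $\Omega$ be the open set of pairs whose covariance has a gap after its $p$th eigenvalue. On $\Omega$, formula \eqref{form} defines a smooth map $\Psi_1:\chi\mapsto(\Pi,c)$. Let $\Psi_2(\Pi,c)$ be the pair of moments of the Gaussian law \eqref{Sigma}, and put $\Psi=\Psi_2\circ\Psi_1$ and $h(\chi)=\Psi(\chi)-\chi$. While $\chi_t\in\Omega$,
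\[
\chi_{t+1}=\chi_t+\gamma_t\big(h(\chi_t)+\zeta_t\big),\qquad\gamma_t=Q/n_{t+1}.
\]
Here $\zeta_t$ has conditional mean zero, and its conditional variance is bounded for $\chi_t$ in a compact set.

\emph{Step 1: the mean trajectory.} Put $\chi^\circ=(0,\Lambda)$, $\chi_*=\Psi_2(\Pi_*,0)$ and $a_*=a(\Pi_*,0)\in\ran\Pi_*$. For $\theta\in[0,1]$, the pair $\theta\chi^\circ+(1-\theta)\chi_*$ has mean $(1-\theta)a_*$ and covariance
\[
\theta\Lambda+(1-\theta)\Sigma(\Pi_*)+\theta(1-\theta)a_*a_*^T .
\]
This matrix is block diagonal. Its second block is $\Lambda_2$, and its first block dominates $(\Lambda_1^{-1}+H)^{-1}\succ\lambda_{p+1}I$. Hence the segment from $\chi^\circ$ to $\chi_*$ lies in $\Omega$, and $\Psi=\chi_*$ on it. The solution of $\dot\chi=h(\chi)$ started at $\chi^\circ$ is therefore $\chi(s)=\chi_*+e^{-s}(\chi^\circ-\chi_*)$.

\emph{Step 2: linear stability.} The nonzero eigenvalues of $D\Psi(\chi_*)$ are those of the derivative of $\Psi_1\circ\Psi_2$ at $(\Pi_*,0)$. This map sends $(\Pi_*,c)$ to $(\Pi_*,0)$ for every $c$. It thus suffices to differentiate $\Pi\mapsto\Pi'$, where $\Pi'$ is the leading projector of $\Sigma(\Pi)$.

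Write $\ran\Pi$ and $\ran\Pi'$ as graphs of matrices $Y,Y'\in\R^{(N-p)\times p}$. The lower left block of $\Sigma(\Pi)^{-1}$ is $YH+O(|Y|^2)$. To first order, invariance of the graph of $Y'$ under $\Sigma(\Pi)^{-1}$ reads $YH+\Lambda_2^{-1}Y'=Y'(\Lambda_1^{-1}+H)$. For the row with index $k>p$ this gives
\begin{equation}\label{linearized}
Y'_k=-Y_k\,H(D_k-H)^{-1}.
\end{equation}
The eigenvalues of this map are $-g/(1-g)$, where $g$ is an eigenvalue of $D_k^{-1/2}HD_k^{-1/2}$. Since $D_k\succeq D_{p+1}$, Eq.~\eqref{crit} gives $0\le g\le\sigma_c^2/\sigma^2<1$. So all eigenvalues of $Dh(\chi_*)$ are real and at most $-1$.

We can therefore choose an inner product and $\delta>0$ such that
\[
\langle\chi-\chi_*,h(\chi)\rangle\le-\tfrac12|\chi-\chi_*|^2\qquad\text{for }|\chi-\chi_*|\le2\delta,
\]
and such that the closed $2\delta$-neighborhood $\mathcal K$ of the segment lies in $\Omega$. Let $L_h$ be a Lipschitz constant of $h$ on $\mathcal K$.

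\emph{Step 3: the noise.} The martingale $M_t=\sum_{s<t}\gamma_s\zeta_s\mathbf 1\{\chi_s\in\mathcal K\}$ satisfies $\sup_t\E|M_t|^2=O(1/n_0)$. Thus $\varepsilon_t=|M_\infty-M_t|\to0$ almost surely. By Doob's inequality, $\varepsilon=\sup_t\varepsilon_t\to0$ in probability as $n_0\to\infty$. Also $\gamma_0\to0$, and $\chi_0\to\chi^\circ$ in probability. It remains to show that $\chi_t\to\chi_*$ whenever $\varepsilon$, $\gamma_0$ and $|\chi_0-\chi^\circ|$ are below a fixed constant.

Put $\widetilde\chi_t=\chi_t+M_\infty-M_t$. While $\chi_t$ and $\widetilde\chi_t$ lie in $\mathcal K$,
\[
|\widetilde\chi_{t+1}-\widetilde\chi_t-\gamma_th(\widetilde\chi_t)|\le L_h\gamma_t\varepsilon_t .
\]
Fix $s_1$ such that $|\chi(s)-\chi_*|\le\delta/2$ for $s\ge s_1$. If the three quantities are small enough, the discrete Gronwall inequality keeps $\widetilde\chi_t$ within $\delta/2$ of $\chi(\sum_{s<t}\gamma_s)$, and $\chi_t$ in $\mathcal K$, up to the first $t$ at which this sum exceeds $s_1$. At that time $|\widetilde\chi_t-\chi_*|\le\delta$. If also $\gamma_0L_h^2\le1/2$, then within this ball
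\[
|\widetilde\chi_{t+1}-\chi_*|\le(1-\gamma_t/4)|\widetilde\chi_t-\chi_*|+L_h\gamma_t\varepsilon_t .
\]
For $\varepsilon\le\min\{\delta,\delta/(4L_h)\}$, the sequence never leaves the ball. Since $\sum_t\gamma_t=\infty$ and $\varepsilon_t\to0$, it converges to $\chi_*$. Hence $\chi_t\to\chi_*$ and $\F_t\to\F_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:water}]
The matrices $S_t$ need not commute with $\Lambda$, and $\Pi_t$ depends discontinuously on $S_t$. We construct an inner product in which Blackwell's approachability argument \cite{blackwell} applies nevertheless.

\emph{Step 1: identities.} Put $B=\Lambda+\sigma^2I$. Given $\Pi$, let the columns of $U$ be an orthonormal basis of its range, and set
\[
M=U(U^TBU)^{-1}U^T,\qquad P=B^{1/2}MB^{1/2}.
\]
Then $P$ is an orthogonal projector of rank $p$, $\Pi M=M$, and $MB\Pi=\Pi BM=\Pi$. Let $X=\sum_kx_ke_ke_k^T$. The Woodbury formula and the relation $\lambda_k-\ul_k=\lambda_k^2/(\lambda_k+\sigma^2)$ give
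\begin{equation}\label{wood}
\Lambda-\Sigma(\Pi)=\Lambda M\Lambda=\Lambda B^{-1/2}PB^{-1/2}\Lambda,\qquad
\Lambda-S_*=\Lambda B^{-1/2}XB^{-1/2}\Lambda .
\end{equation}
From $\Pi\Lambda M=\Pi-\sigma^2M$ we get $\Pi\Sigma(\Pi)=\sigma^2M\Lambda$. Therefore
\begin{equation}\label{trace}
\tr\big((I-\Pi)\Sigma(\Pi)\big)=\tr\Lambda-\tr(M\Lambda B)=\tr\big((I-P)\Lambda\big).
\end{equation}

\emph{Step 2: a separation inequality.} On symmetric matrices define the inner product
\[
\langle A,A'\rangle=\tr(A\Lambda^{-1}A'\Lambda^{-1}B)=\sum_{i,j}\frac{\lambda_i+\sigma^2}{\lambda_i\lambda_j}A_{ij}A'_{ij}.
\]
We claim that for every $S\succeq0$ and every leading projector $\Pi$ of $S$,
\begin{equation}\label{sep}
\langle S-S_*,\,\Sigma(\Pi)-S_*\rangle\le0 .
\end{equation}
By \eqref{wood}, $\langle A,\Lambda-S_*\rangle=\tr(AX)$ and $\langle A,\Lambda-\Sigma(\Pi)\rangle=\tr(AMB)$. Since $S$ commutes with $\Pi$,
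\[
\tr(SMB)=\tr(\Pi SMB)=\tr(SMB\Pi)=\tr(S\Pi).
\]
Since $S_*$ commutes with $B$, we have $\tr(S_*MB)=\tr(S_*P)$. The left side of \eqref{sep} thus equals
\[
\big[\tr(SX)-\tr(S\Pi)\big]+\big[\tr(S_*P)-\tr(S_*X)\big].
\]
The first bracket is nonpositive by \eqref{fan}. As $\tr P=\tr X$, the second equals $\sum_k(s_k-L)(P_{kk}-x_k)$. By \eqref{water}, $s_k>L$ implies $x_k=1$, and $s_k<L$ implies $x_k=0$. Since $0\le P_{kk}\le1$, every term is nonpositive. This proves \eqref{sep}.

\emph{Step 3: convergence.} By Lemma \ref{lem:avg}, $S_t-Z_t\to0$ almost surely. The matrices $\Sigma(\Pi_t)$ are bounded, so \eqref{sep} gives $\langle Z_t-S_*,\Sigma(\Pi_t)-S_*\rangle\le o(1)$. Put $\Delta_t=t(Z_t-S_*)$, so that $\Delta_{t+1}=\Delta_t+\Sigma(\Pi_t)-S_*$. Then
\[
\langle\Delta_{t+1},\Delta_{t+1}\rangle\le\langle\Delta_t,\Delta_t\rangle+o(t)+O(1).
\]
Summation gives $\Delta_t=o(t)$. Hence $Z_t\to S_*$ and $S_t\to S_*$. By \eqref{wood}, the averages of the projectors $P_t$ associated with $\Pi_t$ converge to $X$. By \eqref{trace},
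\[
E_t=\tr((I-P_t)\Lambda)+|(I-\Pi_t)(\F r_t-\bar u_t)|^2 ,
\]
and the last term tends to zero by Lemma \ref{lem:avg}. So the averages of $E_t$ converge to $E_*$.

\emph{Step 4: comparison with $\tau_p$.} If $\ul_p\ge\lambda_{p+1}$, we may take $L=\lambda_{p+1}$. Then $X=\Pi_*$ and $E_*=\tau_p$.

Suppose that $\ul_p<\lambda_{p+1}$. The sum $\sum_kx_k$ exceeds $p$ at $L=\ul_p$ and is less than $p$ at $L=\lambda_{p+1}$. Hence $\ul_p<L<\lambda_{p+1}$ and $0<x_p<1$. So $X$ is not a projector, and $\Pi_t$ cannot converge. Since $\lambda_p>\lambda_{p+1}$ and $X\ne\Pi_*$, we have $\sum_kx_k\lambda_k<\sum_{k\le p}\lambda_k$, that is, $E_*>\tau_p$. If $k\le p$ and $x_k<1$, then $(1-x_k)\lambda_k\le s_k=L$. Thus $E_*\le\tau_p+pL<\tau_p+p\lambda_{p+1}$. Finally, the $s_k$ are nonincreasing, so the training loss tends to $\sum_{k>p}s_k=\sum_{k>p}\min(\lambda_k,L)<\tau_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
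We first show that $\lambda_p(Z_t)\ge\ell$. There is a subspace of codimension $p-1$ on which $v^TZ_tv\le\lambda_p(Z_t)|v|^2$. Its intersection with the span of $e_1,\dots,e_{p+q}$ contains vectors $v_0,\dots,v_q$ with $v_i^T\Lambda v_j=\delta_{ij}$. These satisfy $|v_i|^2\le1/\lambda_{p+q}$. By Lemma \ref{lem:sigma}, $Z_t\preceq\Lambda$ and
\[
q\ge\tr(I-\Lambda^{-1}Z_t)\ge\sum_{i=0}^qv_i^T(\Lambda-Z_t)v_i\ge(q+1)\Big(1-\frac{\lambda_p(Z_t)}{\lambda_{p+q}}\Big),
\]
which gives the claim.

Put $(\kappa,b)=(1,1+R^2)$ if $K=Q$, and $(\kappa,b)=(1/(2K^2),\,2K+2R^2)$ otherwise. Then $c_0=9b/\kappa^2$. In \eqref{avg}, $V_t$ is at most the second moment of the $a_{s,j}$ about the center of the ball. With \eqref{select} and the inequality $(v+v')(v+v')^T\preceq2vv^T+2v'v'^T$, this gives $\kappa Z_t-o(1)\preceq S_t\preceq b\Lambda+o(1)$. The $Z_t$ are uniformly positive definite. So for any $0<\kappa'<\kappa$ and $b'>b$, almost surely
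\[
\kappa'Z_s\preceq S_s\preceq b'\Lambda\qquad\text{for all large }s.
\]

Fix such an $s$ and a vector $v$, and write $v=w+z$ as in Lemma \ref{lem:sigma} with $\Pi=\Pi_s$. Since $\Pi_s$ is leading for $S_s$,
\[
\kappa'\ell|w|^2\le w^TS_sw\le2v^TS_sv+2b'z^T\Lambda z .
\]
Let $\Lambda_\ell=(\Lambda^{-1}+\ell^{-1}I)^{-1}$. The minimum of $\ell|w|^2+z^T\Lambda z$ over all decompositions $v=w+z$ is $v^T\Lambda_\ell v$. Therefore
\[
\kappa'\Lambda_\ell\preceq2S_s+(2b'+\kappa')\Sigma(\Pi_s).
\]
We sum this over $\lfloor t/2\rfloor\le s<t$. Adding points increases the scatter matrix, so $n_sS_s\preceq n_tS_t$, and the sum of the $S_s$ is at most $(\ln2+o(1))\,tS_t$. The sum of the $\Sigma(\Pi_s)$ is at most $tZ_t\preceq tS_t/\kappa'$. Hence
\[
\kappa'\Lambda_\ell\preceq\big(4\ln2+2+4b'/\kappa'+o(1)\big)S_t .
\]
Now $4\ln2+2<5\le5b/\kappa$. Taking $\kappa'$ and $b'$ close to $\kappa$ and $b$ gives $\Lambda_\ell\preceq c_0S_t$ for large $t$. The second bound follows because the mean square misfit is at least $\tr(\Ob S_t\Ob^T)$ and $\Lambda_\ell\succeq(\ell/2)\Pi_*$.
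\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weight}]
Put $W=I+\omega\Ob^T\Ob$ and $A=\Ob\Lambda^{1/2}$. In the weighted inner product, the covariance operator of the state is $\Lambda W$. Let $(\lambda_k^\omega,f_k)$ be orthonormal eigenpairs of $\Lambda^{1/2}W\Lambda^{1/2}=\Lambda+\omega A^TA$, in decreasing order. Then the vectors $e_k^\omega=(\lambda_k^\omega)^{-1/2}\Lambda^{1/2}f_k$ are $W$-orthonormal eigenvectors of $\Lambda W$ with the same eigenvalues.

By block inversion, $(\Lambda+\omega A^TA)^{-1}$ converges as $\omega\to\infty$ to the inverse of the compression of $\Lambda$ to $\ker A$, extended by zero. If $P_0$ projects onto $\ker A$, this compression has the same nonzero eigenvalues as $\Lambda^{1/2}P_0\Lambda^{1/2}=\Lambda^c$. Thus $\lambda_k^\omega\to\infty$ for $k\le N_y$, and $\lambda_k^\omega\to\lambda^c_{k-N_y}>0$ for $k>N_y$. This proves the gap condition.

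For $k>N_y$, the vector $\omega A^TAf_k=(\lambda_k^\omega I-\Lambda)f_k$ is bounded. Since $A^T$ is injective, $|\Ob e_k^\omega|=O(1/\omega)$. On the other hand,
\[
\sum_{k=1}^N(\Ob e_k^\omega)(\Ob e_k^\omega)^T=\Ob W^{-1}\Ob^T=\big(\omega I+(\Ob\Ob^T)^{-1}\big)^{-1}.
\]
Hence $\omega\sum_{k\le N_y}(\Ob e_k^\omega)(\Ob e_k^\omega)^T\to I$. In \eqref{sigmac}, the coefficients with $k\le N_y$ tend to $\lambda^c_{j+1}$, and those with $N_y<k\le p$ stay bounded. It follows that $\omega\sigma_c(\omega)^2\to\lambda^c_{j+1}$. For $\omega=\vartheta/\sigma^2$ this says $\sigma_c(\omega)^2/\sigma^2\to\lambda^c_{j+1}/\vartheta$, and Theorem \ref{thm:dich} applies.

Finally, by the chain rule, $\E_yD_{KL}(\nu\|\widehat\nu)$ is at most the divergence between the joint laws of $(m,y)$ under the two models. This divergence equals
\[
\frac1{2\sigma^2}\int|\G-\Ob\F_*^\omega|^2d\nu_0=\frac1{2\sigma^2}\sum_{k>p}\lambda_k^\omega|\Ob e_k^\omega|^2=O(\sigma^{-2}\omega^{-2})=O(\sigma^2).\qedhere
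\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
It suffices to show that every subsequence has a further subsequence along which both conclusions hold. Let $S^{(n)}$ and $S$ be the covariances of $\mu_n$ and $\mu$. Wasserstein convergence gives $S^{(n)}\to S$ in operator norm. Nondegeneracy, applied to linear polynomials, gives $\lambda_p(S)>0$.

Choose orthonormal eigenvectors $\phi_1^n,\dots,\phi_p^n$ of $S^{(n)}$ that span $\ran\Pi_n$, ordered by decreasing eigenvalue. Then $\phi_i^n=S\phi_i^n/\lambda_i(S)+o(1)$, and $S$ is compact. Along a subsequence, the $\phi_i^n$ therefore converge to an orthonormal basis $(\phi_i)$ of the range of a leading projector of $S$. The coordinate maps $\xi_n(u)=(\langle\phi_i^n,u\rangle)_{i\le p}$ converge to $\xi(u)=(\langle\phi_i,u\rangle)_{i\le p}$ uniformly on bounded sets. By \eqref{post},
\[
\mu_n(du)=z_n^{-1}\exp\big(-g_n(\xi_n(u))\big)\mu_0(du),
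\]
where $z_n>0$ and $g_n$ is a polynomial of degree at most two on $\R^p$ with $g_n(0)=0$. Its quadratic part is $x\mapsto|\Ob_n\sum_ix_i\phi_i^n|^2/(2\sigma_n^2)$. Let $\|g_n\|$ be the Euclidean norm of its coefficients.

We show by Laplace's principle that $\|g_n\|$ is bounded. Otherwise, along a subsequence, $\|g_n\|\to\infty$ and $g_n/\|g_n\|$ converges to a nonconstant polynomial $g$. By nondegeneracy, the support of $\mu$ contains points $u_1,u_2$ with $g(\xi(u_1))<g(\xi(u_2))$. They also lie in the support of $\mu_0$, which is closed and carries every $\mu_n$. Choose open balls $B_i$ around $u_i$ and $\delta>0$ such that, for large $n$,
\[
\inf_{B_2}g_n\circ\xi_n\ge\sup_{B_1}g_n\circ\xi_n+\delta\|g_n\| .
\]
Then
\[
\mu_n(B_2)\le\frac{\mu_n(B_2)}{\mu_n(B_1)}\le\frac{e^{-\delta\|g_n\|}}{\mu_0(B_1)}\to0,
\]
which contradicts $\liminf_n\mu_n(B_2)\ge\mu(B_2)>0$.

Boundedness of the quadratic parts gives $\|\Ob_n\Pi_n\|=O(\sigma_n)$. Pass to a subsequence with $g_n\to g$. For every bounded continuous $f$ with bounded support,
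\[
z_n\int f\,d\mu_n\to\int fe^{-g\circ\xi}\,d\mu_0,\qquad\int f\,d\mu_n\to\int f\,d\mu .
\]
Taking $f\ge0$ with positive integral under both $\mu$ and $\mu_0$ shows that $z_n\to z\in(0,\infty)$. Hence $\mu=z^{-1}e^{-g\circ\xi}\mu_0$, which is equivalent to $\mu_0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{anderson} B.~D.~O. Anderson, \emph{Adaptive systems, lack of persistency of excitation and bursting phenomena}, Automatica, 21 (1985).

\bibitem{benaim} M. Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, in S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Math. 1709, Springer, 1999.

\bibitem{blackwell} D. Blackwell, \emph{An analog of the minimax theorem for vector payoffs}, Pacific J. Math., 6 (1956).

\bibitem{buithanh} T. Bui-Thanh, K. Willcox, O. Ghattas, and B. van Bloemen Waanders, \emph{Goal-oriented, model-constrained optimization for reduction of large-scale systems}, J. Comput. Phys., 224 (2007).

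\bibitem{ces} E. Cleary, A. Garbuno-Inigo, S. Lan, T. Schneider, and A.~M. Stuart, \emph{Calibrate, emulate, sample}, J. Comput. Phys., 424 (2021).

\bibitem{conrad} P.~R. Conrad, Y.~M. Marzouk, N.~S. Pillai, and A. Smith, \emph{Accelerating asymptotically exact MCMC for computationally intensive models via local approximations}, J. Amer. Statist. Assoc., 111 (2016).

\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{cmw15} T. Cui, Y.~M. Marzouk, and K.~E. Willcox, \emph{Data-driven model reduction for the Bayesian solution of inverse problems}, Internat. J. Numer. Methods Engrg., 102 (2015).

\bibitem{cmw16} T. Cui, Y.~M. Marzouk, and K.~E. Willcox, \emph{Scalable posterior approximations for large-scale Bayesian inverse problems via likelihood-informed parameter and state reduction}, J. Comput. Phys., 315 (2016).

\bibitem{fan} K. Fan, \emph{On a theorem of Weyl concerning eigenvalues of linear transformations I}, Proc. Natl. Acad. Sci. USA, 35 (1949).

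\bibitem{farina} G. Farina and J.~C. Perdomo, \emph{The stability of online algorithms in performative prediction}, arXiv:2602.24207, 2026.

\bibitem{gyz} Z. Gao, L. Yan, and T. Zhou, \emph{Adaptive operator learning for infinite-dimensional Bayesian inverse problems}, arXiv:2310.17844, 2023.

\bibitem{gerstgrasser} M. Gerstgrasser, R. Schaeffer, et al., \emph{Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data}, arXiv:2404.01413, 2024.

\bibitem{helin} T. Helin, A.~M. Stuart, A.~L. Teckentrup, and K.~C. Zygalakis, \emph{Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures}, arXiv:2302.04518, 2023.

\bibitem{hss} D.~Z. Huang, T. Schneider, and A.~M. Stuart, \emph{Iterated Kalman methodology for inverse problems}, J. Comput. Phys., 463 (2022).

\bibitem{lmk} S. Lanthaler, S. Mishra, and G.~E. Karniadakis, \emph{Error estimates for DeepONets: a deep learning framework in infinite dimensions}, Trans. Math. Appl., 6 (2022).

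\bibitem{sale} D. Li, \emph{Robust surrogate-based Bayesian inference via sampling-based adaptive active learning (SALE)}, arXiv:2608.00841, 2026.

\bibitem{limarzouk} J. Li and Y.~M. Marzouk, \emph{Adaptive construction of surrogates for the Bayesian solution of inverse problems}, SIAM J. Sci. Comput., 36 (2014).

\bibitem{lie} H.~C. Lie, J. Scheffels, and E. Ullmann, \emph{Error bounds for approximate posteriors from likelihood-informed reduced-order models}, arXiv:2606.00274, 2026.

\bibitem{lu} L. Lu, P. Jin, G. Pang, Z. Zhang, and G.~E. Karniadakis, \emph{Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators}, Nat. Mach. Intell., 3 (2021).

\bibitem{perdomo} J.~C. Perdomo, T. Zrnic, C. Mendler-D\"unner, and M. Hardt, \emph{Performative prediction}, in Proc. ICML, 2020.

\bibitem{siahkoohi} A. Siahkoohi and S. Alemohammad, \emph{Priors learned from legacy reconstructions inherit undetectable overconfidence}, arXiv:2607.21721, 2026.

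\bibitem{spantini} A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio, and Y. Marzouk, \emph{Optimal low-rank approximations of Bayesian linear inverse problems}, SIAM J. Sci. Comput., 37 (2015).

\bibitem{stuart} A.~M. Stuart, \emph{Inverse problems: a Bayesian perspective}, Acta Numer., 19 (2010).

\bibitem{wang} Y. Wang, X. Wang, K. Tang, X. Wan, T. Zhou, and C. Yang, \emph{Deep adaptive dimension reduction for Bayesian inference in inverse problems}, arXiv:2605.29373, 2026.

\end{thebibliography}

\end{document}
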